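# Invariant Legendre functions and reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Vanderwerff [6] showed that a Banach space is reflexive exactly when it carries a continuous cofinite convex function that is Fréchet differentiable together with its conjugate. We ask whether such a function can be chosen to respect the symmetries of the space. In general it cannot. Every uncountable abelian group acts by linear isometries on a reflexive space of density $\aleph_1$ that has no invariant Legendre function, and on which no invariant equivalent norm is strictly convex, Gâteaux differentiable or Kadec-Klee. We also prove a duality theorem for arbitrary groups of linear isometries of a reflexive space: the existence of an invariant Fréchet-Legendre function, of an invariant Fréchet differentiable norm, and of an invariant locally uniformly convex norm are equivalent. All three exist when the orbits are separable. Consequently, a discrete solvable group preserves a Fréchet-Legendre function on every reflexive space on which it acts by linear isometries if and only if it is countable.

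**Key words:** Legendre function, Fréchet differentiability, reflexive space, isometry group, invariant renorming, weak compactness.

**2020 Mathematics Subject Classification:** Primary 46B03, 52A41; Secondary 22D12, 46B04, 46B10, 46B26.

## 1 Introduction and preliminary results

Throughout, $X$ is a nonzero real Banach space with closed unit ball $B_X$, and a *norm* on $X$ means an equivalent norm. The conjugate and the subdifferential of a convex function $f$ are written $f^*$ and $\partial f$. We call $f$ *cofinite* if $f^*$ is finite everywhere, and *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. Put
$$\Delta_f(x,y):=\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big).$$
A finite convex function is *locally uniformly convex* if $x_n\to x$ whenever $(x_n)$ is bounded and $\Delta_f(x,x_n)\to0$. A norm is locally uniformly convex if its square is. A norm is *Kadec-Klee* if weak and norm convergence of sequences agree on its unit sphere, and *strongly convex* if it is also strictly convex. The following notions come from [4] and [6].

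**Definition 1.1.** A proper lower semicontinuous convex function $f$ on a reflexive space is

(a) *essentially smooth* if $\partial f$ is single-valued and locally bounded on its domain;

(b) *essentially strictly convex* if $f$ is strictly convex on convex subsets of $\operatorname{dom}\partial f$ and $(\partial f)^{-1}$ is locally bounded on its domain;

(c) *Legendre* if it satisfies (a) and (b);

(d) *Fréchet-Legendre* if each of $f$ and $f^*$ is essentially smooth and Fréchet differentiable on the interior of its domain.

We will use these parts of the duality theory.

**Theorem 1.2.** *Let $f$ be a proper lower semicontinuous convex function on a reflexive space $X$.*

(a) [4, Theorems 5.4 and 5.6] *$f$ is essentially smooth if and only if $f^*$ is essentially strictly convex. In that case $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f\neq\emptyset$.*

(b) [6, Theorem 1.3] *$f^*$ is Fréchet differentiable at $u\in\operatorname{int}\operatorname{dom}f^*$ if and only if all minimizing sequences of $f-u$ converge in norm.*

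(c) [5, Theorem 6.6], [6, Theorem 2.1] *A norm on $X$ is strongly convex if and only if its dual norm is Fréchet differentiable.*

(d) [6, Theorem 2.4] *If $f$ is finite and cofinite, then it is Fréchet-Legendre if and only if it is Fréchet differentiable and locally uniformly convex.*

By a *$G$-space* we mean a Banach space on which a group $G$ acts by linear isometries. The dual is a $G$-space through $\langle gu,gx\rangle=\langle u,x\rangle$. A function is *invariant* if $f(gx)=f(x)$ for all $g$ and $x$, and then $f^*$ is invariant too. Bounded groups of isomorphisms are covered by passing to the norm $\sup_g\|gx\|$.

Borwein and Vanderwerff point to two supplies of Fréchet differentiable convex functions [6, Remark 1]. One consists of spectral functions of matrices and operators, which are invariant by their nature. The other is renorming theory, which provides a Fréchet-Legendre function on every reflexive space [6, Theorem 2.2]. The underlying theorems of Amir and Lindenstrauss [1] and of Troyanski [20] rest on arbitrarily chosen projections, and the resulting function need not keep the symmetries of the space. Our question is whether this loss can be avoided: *does every reflexive $G$-space carry an invariant Fréchet-Legendre function?*

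Several positive results are known. Lancien [15] built locally uniformly convex norms from a countable dentability index, by a method that preserves all isometries. Ferenczi and Rosendal [10, Section 4] deduced that a separable reflexive $G$-space has an invariant norm that is locally uniformly convex together with its dual. Superreflexive spaces of any density are treated in [3, Proposition 2.3], and groups that are compact in the strong operator topology in [2, Proposition 2.1]. Invariant strictly convex norms are studied by Doucha [9].

The negative examples known to us, such as $L_1[0,1]$ and $C[0,1]$ with their isometry groups [2], are not reflexive. One general obstruction to invariant local uniform convexity is that the weak and strong operator topologies differ on $G$ [2, Theorem 2.3]. Megrelishvili [17] proved that this never happens in a reflexive space.

We show that the answer is nevertheless negative, even for strict convexity or Gâteaux differentiability alone, for abelian groups, and at the least possible density (Theorem 2.3). On the positive side, Theorem 2.1 shows that in a reflexive $G$-space an invariant Fréchet differentiable norm on just one of $X$, $X^*$ already yields an invariant Fréchet-Legendre function. Theorem 2.2 replaces separability of the space by separability of the orbits. Theorem 2.4 then determines which solvable, free or locally compact abelian groups always preserve such a function.

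We use three standard facts; see [8, 12].

- Every nonempty bounded subset of a reflexive space has nonempty open slices of arbitrarily small diameter.
- Every reflexive space has a *Markushevich basis*, that is, a biorthogonal system $(e_\gamma,e_\gamma^*)$ whose two halves span norm dense subspaces of $X$ and $X^*$.
- (Šmulian) If the norm has Fréchet derivative $u$ at $x$, then $u_n\to u$ in norm whenever $u_n\in B_{X^*}$ and $\langle u_n,x\rangle\to\|x\|$.

The counterexample also needs two classical theorems on weak compactness.

**Theorem 1.3** (Grothendieck [11]). *A bounded set $W\subset\ell_\infty(D)$ is relatively weakly compact if*
$$\lim_n\lim_m x_n(b_m)=\lim_m\lim_n x_n(b_m)$$
*for all sequences $(x_n)\subset W$ and $(b_m)\subset D$ for which both sides exist.*

**Theorem 1.4** (Davis, Figiel, Johnson and Pełczyński [7]). *Let $K$ be a weakly compact absolutely convex subset of a Banach space $Y$, and let $\|\cdot\|_n$ be the Minkowski functional of $2^nK+2^{-n}B_Y$. The vectors for which $(\sum_{n\ge1}\|y\|_n^2)^{1/2}$ is finite form a reflexive space under this norm. Its unit ball contains $K$, and its inclusion into $Y$ is continuous.*

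We finish the preliminaries with two lemmas. Say that a family $\Theta$ of finite convex functions *controls* $X$ if $x_n\to x$ whenever $(x_n)$ is bounded and
$$\theta(x_n)\to\theta(x),\qquad \theta\Big(\frac{x+x_n}2\Big)\to\theta(x)\qquad\text{for all }\theta\in\Theta.\tag{1.1}$$
The first lemma is a standard device of renorming theory.

**Lemma 1.5.** *If a $G$-space $X$ is controlled by countably many invariant convex functions that are bounded on bounded sets, then it has an invariant locally uniformly convex norm.*

*Proof.* List the functions as $(\theta_j)$ and set
$$F(x):=\|x\|^2+\sum_j a_j\big(e^{\theta_j(x)}+e^{\theta_j(-x)}\big),$$
where $a_j>0$ makes the $j$-th term at most $2^{-j}$ on $jB_X$. Then $F$ is even, invariant, convex, and bounded on bounded sets, hence Lipschitz on bounded sets. The Minkowski functional $N$ of $\{F\le F(0)+1\}$ is an invariant norm.

Suppose $N(x)=N(x_n)=1$ and $N(x+x_n)\to2$. Then $\Delta_F(x,x_n)\to0$, so $\Delta_{\exp\theta_j}(x,x_n)\to0$ for each $j$. In the identity
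$$\Delta_{\exp\theta}(x,y)=\tfrac12\big(e^{\theta(x)/2}-e^{\theta(y)/2}\big)^2+\big(e^{(\theta(x)+\theta(y))/2}-e^{\theta((x+y)/2)}\big)$$
both terms are nonnegative. This gives (1.1), so $x_n\to x$. $\square$

Now let $X$ be a reflexive $G$-space. For $k\in\mathbb N$ define $B_0^k:=B_X$ and
$$B^k_{\alpha+1}:=\overline{\operatorname{conv}}\Big\{\frac{y+z}2: y,z\in B^k_\alpha,\ \|y-z\|\ge\frac1k\Big\},\tag{1.2}$$
taking intersections at limit ordinals. These sets are invariant, convex and weakly compact. A slice of $B_\alpha^k$ that contains the midpoint of two points of $B_\alpha^k$ contains one of those points. Hence $B^k_{\alpha+1}$ misses every open slice of $B^k_\alpha$ of diameter less than $1/(2k)$, and the sets decrease strictly until they are empty.

For a nonempty closed convex set $C\subset B_X$, put
$$C^0:=C,\qquad C^k:=C^{k-1}\cap B^k_{\alpha_k(C)},$$
where $\alpha_k(C)$ is the largest ordinal for which this intersection is nonempty. It exists by weak compactness. Since $C^k$ is convex and misses $B^k_{\alpha_k(C)+1}$, its diameter is at most $1/k$. Thus $\bigcap_kC^k$ is a single point $z(C)$, which we call the *centre* of $C$. Clearly $(gC)^k=g(C^k)$ for $g\in G$.

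This use of dentability goes back to the proof of the Ryll-Nardzewski theorem in [19], and part (a) below is also a consequence of that theorem. Write $C(u,r):=\{y\in B_X:\langle u,y\rangle\ge r\}$.

**Lemma 1.6.** *Let $X$ be a reflexive $G$-space.*

(a) *If $f$ is an invariant proper lower semicontinuous convex function and $\operatorname{int}\operatorname{dom}f\ne\emptyset$, then $\operatorname{int}\operatorname{dom}f$ contains a point fixed by $G$.*

(b) *Let $u_0\in X^*$ have norm one and let $k\in\mathbb N$. There is a rational $r\in(0,1)$ such that*
$$C(u,r)^k\subset z(C(u_0,1))+\tfrac1kB_X\qquad\text{whenever }\|u-u_0\|\le1-r.$$

*Proof.* (a) As $f$ is continuous on the interior of its domain, the set $\{y\in RB_X: f\le c\text{ on }y+rB_X\}$ is nonempty for suitable $R,c,r>0$. It is closed, convex and invariant. After scaling it into $B_X$, its centre provides the fixed point.

(b) The tuple $\tau(C):=(\alpha_1(C),\dots,\alpha_k(C))$ is the lexicographically largest $(\beta_1,\dots,\beta_k)$ for which $C$ meets $\bigcap_{j\le k}B^j_{\beta_j}$. So $\tau$ is monotone under inclusion. The lexicographic order is a well-order, so $\tau(C(u_0,s))$ is constant for $s$ in some interval $[s_0,1)$ with $s_0>0$. By weak compactness it has the same value at $s=1$.

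Choose a rational $r<1$ with $2r-1\ge s_0$. If $\|u-u_0\|\le1-r$, then
$$C(u_0,1)\subset C(u,r)\subset C(u_0,2r-1).$$
The three sets therefore have the same tuple. Hence $C(u_0,2r-1)^k$, which has diameter at most $1/k$, contains both $C(u,r)^k$ and $z(C(u_0,1))$. $\square$

## 2 Invariant Legendre functions on reflexive Banach spaces

There are four theorems in this section. The first concerns duality. By the examples of Yost and Smith recalled in [6, Remarks 2 and 3], the dual of a Fréchet differentiable norm need not be locally uniformly convex. We show that one can always pass to a norm that has both properties on both sides, without losing any symmetry.

**Theorem 2.1** (Invariant duality). *For a reflexive $G$-space $X$ the following are equivalent:*

(i) *$X$ has an invariant Fréchet-Legendre function;*

(ii) *$X$ has an invariant Fréchet differentiable norm;*

(iii) *$X$ has an invariant locally uniformly convex norm;*

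(iv) *$X$ has an invariant strongly convex norm;*

(v) *$X$ has an invariant norm which, along with its dual, is Fréchet differentiable and locally uniformly convex.*

*In particular, these conditions hold for $X$ if and only if they hold for $X^*$.*

*Proof.* The implications (iii) $\Rightarrow$ (iv) and (v) $\Rightarrow$ (i) are immediate.

(i) $\Rightarrow$ (ii): Let $f$ be as in (i). By Lemma 1.6(a) there is a fixed point $x_0\in\operatorname{int}\operatorname{dom}f$. Put $u_0:=f'(x_0)$, which lies in $\operatorname{dom}\partial f^*=\operatorname{int}\operatorname{dom}f^*$. The function
$$\varphi(x):=f(x_0+x)+f(x_0-x)-2f(x_0)$$
is even, convex, invariant and of class $C^1$ near $0$. It majorizes $f(x_0+x)-f(x_0)-\langle u_0,x\rangle$. By Theorem 1.2(b), the diameter of $\{\varphi\le\epsilon\}$ tends to $0$ with $\epsilon$.

For small $\epsilon>0$, the Minkowski functional of this set is an invariant norm. On its unit sphere $\langle\varphi'(x),x\rangle\ge\varphi(x)=\epsilon$, so it is Fréchet differentiable by the implicit function theorem.

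(ii) $\Rightarrow$ (iii): We may assume that the norm of $X$ is Fréchet differentiable. Call a nonempty bounded invariant set $S\subset X^*\times\mathbb R\times X$ a *scheme*, where $G$ acts trivially on $\mathbb R$. We regard $(w,c,y)\in S$ as the affine function $w+c$ carrying the *label* $y$. Put
$$\theta_S(x):=\sup_{(w,c,y)\in S}\big(\langle w,x\rangle+c\big),$$
$$S(x,\delta):=\{(w,c,y)\in S:\langle w,x\rangle+c>\theta_S(x)-\delta\}.$$
Each $\theta_S$ is convex, Lipschitz and invariant.

Given $m,k\in\mathbb N$ and rationals $r,s\in(0,1)$, form the scheme
$$S':=\Big\{\Big(w+\frac um,\ c-\frac{\langle u,y\rangle}m,\ y+sy'\Big):(w,c,y)\in S,\ \|u\|=1,\ y'\in C(u,r)^k\Big\}.\tag{2.1}$$
The affine function in (2.1) has value $\langle w,x\rangle+c+\langle u,x-y\rangle/m$ at $x$. Hence
$$\theta_{S'}(x)=\sup_{(w,c,y)\in S}\Big(\langle w,x\rangle+c+\frac{\|x-y\|}m\Big).\tag{2.2}$$
Let $\mathcal S$ be the smallest collection that contains the scheme $\{(0,0,0)\}$ and is closed under all the operations (2.1). It is countable. By Lemma 1.5 it suffices to show that $\{\theta_S:S\in\mathcal S\}$ controls $X$.

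Fix $x\in X$, and for a scheme $S$ write $L_S:=\sup\{\|x-y\|:(w,c,y)\in S\}$. Let $\Lambda$ be the set of $p\in X$ with the following property: for every $\epsilon>0$ there are $S\in\mathcal S$ and $\delta>0$ such that all labels in $S(x,\delta)$ are within $\epsilon$ of $p$. This set is closed and contains $0$.

*Step 1.* Let $p\in\Lambda\setminus\{x\}$, let $u_0$ be the derivative of the norm at $x-p$, and let $z:=z(C(u_0,1))$. We claim that $p+sz\in\Lambda$ for every rational $s\in(0,1)$.

Given $\epsilon>0$, take $k>2/\epsilon$ and let $r$ be as in Lemma 1.6(b). Šmulian's theorem gives $\eta\in(0,\epsilon/2)$ such that, for $\|u\|=1$,
$$\langle u,x-p\rangle>\|x-p\|-3\eta\quad\Longrightarrow\quad\|u-u_0\|\le1-r.\tag{2.3}$$
Choose $S\in\mathcal S$ and $\delta>0$ such that the labels in $S(x,\delta)$ are within $\eta$ of $p$. Take $m>(L_S+\eta)/\delta$ and form $S'$.

Consider an element of $S'(x,\eta/m)$, arising from $(w,c,y)$, $u$ and $y'$. Since $\theta_{S'}\ge\theta_S$,
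$$\langle w,x\rangle+c>\theta_S(x)-\frac{L_S+\eta}m>\theta_S(x)-\delta.$$
Thus $\|y-p\|\le\eta$. By (2.2) we also have $\langle u,x-y\rangle>\|x-y\|-\eta$. So (2.3) applies to $u$, and Lemma 1.6(b) gives $\|y'-z\|\le1/k$. The label $y+sy'$ is therefore within $\epsilon$ of $p+sz$, as claimed.

*Step 2.* We show that $x\in\Lambda$. Ekeland's variational principle provides $p\in\Lambda$ with
$$\|x-p'\|\ge\|x-p\|-\tfrac12\|p'-p\|\qquad\text{for all }p'\in\Lambda.$$
Suppose $p\ne x$ and take $z$ as in Step 1. Since $\|z\|=\langle u_0,z\rangle=1$, we have $\|x-p-sz\|=\|x-p\|-s+o(s)$. Taking $p'=p+sz$ with $s$ small and rational gives a contradiction.

*Step 3.* Suppose that $(x_n)$ satisfies (1.1) for all $\theta_S$ with $S\in\mathcal S$, and let $\epsilon>0$. By Step 2 there are $S\in\mathcal S$ and $\delta>0$ such that the labels in $S(x,\delta)$ are within $\epsilon$ of $x$. Form $S'$ with $m>L_S/\delta$ and any $k,r,s$. Splitting the supremum in (2.2) over $S(x,\delta)$ and its complement gives
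$$\theta_{S'}(x)\le\theta_S(x)+\epsilon/m.$$

Choose $(w_n,c_n,y_n)\in S$ with $\langle w_n,(x+x_n)/2\rangle+c_n\to\theta_S(x)$. The numbers $\langle w_n,x\rangle+c_n$ and $\langle w_n,x_n\rangle+c_n$ are at most $\theta_S(x)$ and $\theta_S(x_n)$ respectively, so both tend to $\theta_S(x)$. The first limit shows that $\|y_n-x\|\le\epsilon$ for large $n$. The second, with (2.2), gives
$$\theta_S(x)+\frac1m\limsup_n\|x_n-y_n\|\le\lim_n\theta_{S'}(x_n)=\theta_{S'}(x)\le\theta_S(x)+\frac\epsilon m.$$
Hence $\limsup_n\|x_n-x\|\le2\epsilon$, and (iii) follows.

(iv) $\Rightarrow$ (v): By Theorem 1.2(c), $X^*$ satisfies (ii). By what we have just proved, $X^*$ has an invariant locally uniformly convex norm $M$. Then $X$ satisfies (ii), so it too has such a norm $N$.

We average as in [14]. Let $N^*$ be the dual norm of $N$, and let $f_j$ be the conjugate of $\frac12((N^*)^2+M^2/j)$. Each $f_j$ is half the square of an invariant norm and is Fréchet differentiable by Theorem 1.2(c). Moreover $f_j\uparrow\frac12N^2$ uniformly on bounded sets. So $f:=\sum_j2^{-j}f_j$ is half the square of an invariant Fréchet differentiable norm.

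If $(x_n)$ is bounded and $\Delta_f(x,x_n)\to0$, then $\Delta_{f_j}(x,x_n)\to0$ for every $j$. Hence $\Delta_{N^2}(x,x_n)\to0$ and $x_n\to x$. Theorem 1.2(d), applied first to $f$ and then to $f^*$, gives (v). $\square$

**Remark 1.** The comparison of a supremum with its small perturbations in Step 3 follows the pattern of Deville's lemma [8, Lemma VII.1.1]. Locating a point by means of slices is the theme of [18]. Lemma 1.6(b) is what lets us do both invariantly, since it passes from a functional back to a norming vector without an arbitrary choice. $\square$

We next give sufficient conditions. Starting from $B_X$, remove all open slices of diameter less than $\epsilon$, and iterate transfinitely. One says that $X$ has *countable dentability index* if, for every $\epsilon>0$, the empty set is reached at a countable ordinal. Separable reflexive spaces have this property, because a strictly decreasing well-ordered chain of closed sets in a separable metric space is countable.

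**Theorem 2.2** (Existence of invariant Fréchet-Legendre functions). *A reflexive $G$-space $X$ satisfies the conditions of Theorem 2.1 in each of the following cases.*

(a) *At least one of $X$ and $X^*$ has countable dentability index.*

(b) *There is a bounded linear injection, commuting with $G$, from $X$ into a reflexive $G$-space that satisfies those conditions.*

(c) *Every orbit $Gx$ is separable.*

*Proof.* (a) By Theorem 2.1 we may assume that the index of $X$ is countable, and Lancien's argument [15] then applies. The sets (1.2) are contained in the corresponding slice derivatives with $\epsilon=1/(2k)$, so only countably many of them are nonempty. We check that the distance functions to the nonempty sets $jB^k_\alpha$, $j\in\mathbb N$, control $X$.

Assume (1.1) for these functions. After scaling we may take $x\in B_X$ and use only $j=1$. Fix $k$, and let $\alpha$ be the largest ordinal with $x\in B^k_\alpha$. There are $x_n'\in B^k_\alpha$ with $\|x_n-x_n'\|\to0$. If $\|x-x_n'\|\ge1/k$ infinitely often, then the corresponding midpoints lie in $B^k_{\alpha+1}$, and (1.1) forces $x\in B^k_{\alpha+1}$. This is false, so $\limsup_n\|x_n-x\|\le1/k$. Now apply Lemma 1.5.

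For the other two cases we use Godefroy's transfer method [8, Theorem II.2.1] in the following form.

*Transfer.* Let $Y$ be a dual Banach space that is a $G$-space, and let $Q$ be the square of an invariant locally uniformly convex dual norm on $Y$. Suppose that $T:Y\to X$ is linear, weak$^*$-to-weak continuous, commutes with $G$ and has dense range. Then $X$ satisfies Theorem 2.1(iii).

To see this, put
$$\theta_m(x):=\min_{y\in Y}\big(\|x-Ty\|^2+Q(y)/m\big).$$
The minimum exists by weak$^*$ compactness. The functions $\theta_m$ are convex, invariant and bounded on bounded sets, and they tend to $0$ pointwise. Assume (1.1) for them, fix $m$, and let $y,y_n$ be minimizers for $x,x_n$. Then
$$\Delta_{\|\cdot\|^2}(x-Ty,\,x_n-Ty_n)+\Delta_Q(y,y_n)/m\le\Delta_{\theta_m}(x,x_n)\to0.$$
So $y_n\to y$ and $\|x_n-Ty_n\|\to\|x-Ty\|$. Hence $\limsup_n\|x_n-x\|\le2\theta_m(x)^{1/2}$ for every $m$, and Lemma 1.5 applies.

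(b) The adjoint of the injection has dense range in $X^*$. Apply the transfer to it, and use Theorem 2.1.

(c) We first show that orbits in $X^*$ are separable. Let $u\in B_{X^*}$ and $\epsilon>0$. Choose a slice $\{v\in Gu:\langle v,x\rangle>c\}$ of diameter less than $\epsilon$ and a point $v_0$ in it. If $\|gx-hx\|<\langle v_0,x\rangle-c$, then $h^{-1}gv_0$ lies in the slice, so $\|gv_0-hv_0\|<\epsilon$. As $Gx$ is separable, $Gu=Gv_0$ has a countable $\epsilon$-net.

Take a Markushevich basis $(e_\gamma,e^*_\gamma)_{\gamma\in\Gamma}$. Make $\Gamma$ an undirected graph by joining $\gamma$ to $\gamma'$ whenever $\langle e^*_{\gamma'},ge_\gamma\rangle\ne0$ for some $g\in G$. A separable subset of $X$ or $X^*$ lies in the closed span of countably many of the $e_\gamma$ or $e^*_\gamma$, respectively. Applying this to $Ge_\gamma$ and $Ge^*_\gamma$, we see that each vertex has countably many neighbours. Thus the components $\Gamma_i$, $i\in I$, are countable.

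The spaces $E_i:=\overline{\operatorname{span}}\{ge_\gamma:g\in G,\ \gamma\in\Gamma_i\}$ are separable and invariant, and together they span a dense subspace of $X$. The functional $e^*_\gamma$ vanishes on $E_i$ unless $\gamma\in\Gamma_i$. By density,
$$(\|u|_{E_i}\|)_{i\in I}\in c_0(I)\qquad\text{for all }u\in X^*.\tag{2.4}$$

By (a), each $E_i$ has an invariant locally uniformly convex norm $|\cdot|_i\ge\|\cdot\|$. Let $Y$ be the $\ell_1$-sum of the spaces $(E_i,|\cdot|_i)$, viewed as the dual of the $c_0$-sum of their duals. The map $Ty:=\sum_iy(i)$ commutes with $G$, has dense range, and is weak$^*$-to-weak continuous by (2.4). The function
$$Q(y):=\Big(\sum_i|y(i)|_i\Big)^2+\sum_i|y(i)|_i^2$$
is the square of an invariant dual norm. If $\Delta_Q(y,y_n)\to0$, then $\|y_n\|\to\|y\|$ and $y_n(i)\to y(i)$ for every $i$. In an $\ell_1$-sum this implies $y_n\to y$. The transfer completes the proof. $\square$

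We come to the main construction. An invariant lower semicontinuous convex function cannot increase on passing from an orbit to its closed convex hull. We will arrange orbits along a partially ordered set that admits no strictly decreasing real function, and this will force flat segments. The ordered set has no infinite chains, and this will give weak compactness.

**Theorem 2.3** (A reflexive space without invariant Legendre functions). *Let $G$ be an uncountable abelian group. There is a reflexive $G$-space $X$ of density $\aleph_1$ with the following properties.*

(a) *Let $r>0$ and let $f:rB_X\to\mathbb R$ be invariant, lower semicontinuous and convex. Then $f$ is constant on a nondegenerate segment. Moreover, there are $y_n,y\in rB_X$ with $f(y_n)=f(y)$ for all $n$, such that $y_n\to y$ weakly but not in norm.*

(b) *No invariant function on $X$ is Legendre, and none is both essentially smooth and coercive.*

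(c) *No invariant norm on $X$ is strictly convex, Gâteaux differentiable or Kadec-Klee.*

*Proof. Step 1: the ordered set.* Order $P:=\omega_1\times\omega_1$ by
$$(\alpha,\beta)<(\alpha',\beta')\iff\alpha<\alpha'\text{ and }\beta>\beta'.$$
Every chain is finite, since an infinite chain would give an infinite decreasing sequence of second coordinates. We claim:

$(*)$ *If $\rho:P\to\mathbb R$ satisfies $\rho(v)\ge\rho(w)$ whenever $v<w$, then $\rho(v)=\rho(w)$ for some $v<w$.*

Composing with $\arctan$, we may assume that $\rho$ is bounded. The function
$$\mu(\beta):=\inf\{\rho(\alpha,\beta'):\alpha<\omega_1,\ \beta'>\beta\}$$
is nondecreasing on $\omega_1$, so it has a constant value $\mu$ from some $\beta_0$ on. Fix $\beta>\beta_0$. Then $\rho(\alpha,\beta)\ge\mu$ for all $\alpha$. Choose $(\alpha_n,\beta_n)_{n\ge1}$ with $\beta_n>\beta$ and $\rho(\alpha_n,\beta_n)\to\mu$. For $\alpha>\sup_n\alpha_n$ we have $(\alpha_n,\beta_n)<(\alpha,\beta)$ for all $n$, so $\rho(\alpha,\beta)=\mu$. Hence $(*)$ holds with $v=(\alpha,\beta_0+2)$ and $w=(\alpha+1,\beta_0+1)$ for large $\alpha$.

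*Step 2: labelled paths.* Call a family of nonzero elements of $G$ *independent* if the cyclic groups they generate form a direct sum. A direct sum of at most $\lambda$ cyclic groups, with $\lambda$ infinite, embeds in a divisible abelian group of cardinality $\lambda$. If the sum is a subgroup of $G$, the embedding extends to a homomorphism on $G$. For the sum generated by a maximal independent family, this extension is injective. So such a family is uncountable. Applying the same extension to a subfamily of size $\aleph_1$, we obtain a quotient of $G$ of cardinality $\aleph_1$ that has an independent family of size $\aleph_1$. It suffices to treat this quotient, which we again call $G$ and write additively.

For each $v<w$ in $P$ and each $n\in\mathbb N$, introduce an *edge* $e=(v,w,n)$ with *tail* $v$, *head* $w$ and *sign* $(-1)^n$. There are $\aleph_1$ edges, so we may fix an independent family $(t_e)$ indexed by them. Each element of $H:=\bigoplus_e\langle t_e\rangle$ has a finite *support*, namely the set of edges at which its component is nonzero.

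A *path* from $v$ to $w$ is a finite sequence of consecutive edges leading from $v$ to $w$. It is empty when $v=w$, and we identify it with its set of edges. For a finitely supported integer-valued function $\phi$ on the edges, put
$$t(\phi):=\sum_e\phi(e)t_e,\qquad d\phi:=\sum_e\phi(e)\big(1_{\operatorname{head}(e)}-1_{\operatorname{tail}(e)}\big).$$
We need two observations.

(P1) For finite sets of edges $\pi,\pi'$, the support of $t(1_\pi)-t(1_{\pi'})$ is the symmetric difference of $\pi$ and $\pi'$.

(P2) If $\phi\ge0$ and $d\phi=1_w-1_v$, then $\phi$ is the indicator of a path from $v$ to $w$.

The first follows from independence. For the second, use induction on $\sum_e\phi(e)$. If $\phi=0$, then $v=w$. Otherwise choose an edge $e$ in the support of $\phi$ whose tail is minimal. No edge of the support enters that tail, so $d\phi$ is negative there, and the tail is $v$. Now apply the inductive hypothesis to $\phi-1_e$.

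Let $D:=G\times P$. For $a=(g,v)$ and $b=(h,w)$, write $a\preceq b$ if there is a path $\pi$ from $v$ to $w$ with $t(1_\pi)=h-g$. By (P1) this path is unique, and we denote it by $\pi(a,b)$. Define $x_a\in\ell_\infty(D)$ by
$$x_a(b):=\begin{cases}\text{the sign of the last edge of }\pi(a,b)&\text{if }a\preceq b\text{ and }a\ne b,\\0&\text{otherwise.}\end{cases}$$
The group acts isometrically on $\ell_\infty(D)$ by $(gx)(h,w):=x(h-g,w)$. Since $gx_{(g',v)}=x_{(g+g',v)}$, the set $W:=\{x_a:a\in D\}$ is invariant.

*Step 3: $W$ is relatively weakly compact.* Let $a_n=(g_n,v_n)$ and $b_m=(h_m,w_m)$. We first prove the following.

$(**)$ *Suppose that for each $n$ we have $a_n\preceq b_m$ for all large $m$. After passing to a subsequence of $(b_m)$, we have $a_n\preceq b_m$ for all $n$ and $m$, and there are finite sets of edges $R_n,F_m$ such that $\pi(a_n,b_m)$ is the disjoint union of $R_n$ and $F_m$.*

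Write $\pi_{nm}:=\pi(a_n,b_m)$ when it is defined. Only countably many edges occur, so we may assume that for each $n$ the indicators $1_{\pi_{nm}}$ converge pointwise, as $m\to\infty$, to the indicator of a set $R_n$. Any two edges of $R_n$ lie on a common path, so their tails are distinct and comparable. As $P$ has no infinite chain, $R_n$ is finite.

Fix $n$. For large $m$ we have $t(1_{\pi_{nm}})-t(1_{\pi_{1m}})=g_1-g_n$. By (P1), the support of $1_{\pi_{nm}}-1_{\pi_{1m}}$ is then a finite set that does not depend on $m$. So this difference equals $1_{R_n}-1_{R_1}$ for large $m$. Consequently
$$t(1_{R_n}-1_{R_1})=g_1-g_n,\qquad d(1_{R_n}-1_{R_1})=1_{v_1}-1_{v_n}.\tag{2.5}$$
Discard finitely many $m$, so that $\pi_{1m}$ is always defined and contains $R_1$. Put $F_m:=\pi_{1m}\setminus R_1$. For arbitrary $n$ and $m$, the function
$$\phi:=1_{R_n}+1_{F_m}=1_{\pi_{1m}}+(1_{R_n}-1_{R_1})$$
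is nonnegative. By (2.5) it satisfies $t(\phi)=h_m-g_n$ and $d\phi=1_{w_m}-1_{v_n}$. Now (P2) proves $(**)$.

Reversing all edges and replacing $t_e$ by $-t_e$ proves the same statement with the roles of the two sequences exchanged.

Suppose now that both iterated limits of $x_{a_n}(b_m)$ exist. They are unchanged on passing to subsequences. To show that they agree, we may assume that one of them is nonzero. After discarding finitely many terms, the hypothesis of $(**)$ or of its exchanged version holds. In the second case, the conclusion supplies the hypothesis of $(**)$ itself. So in either case we may assume the conclusion of $(**)$.

If $F_m$ contains an edge with head $w_m$, that edge is the last edge of $\pi_{nm}$ for every $n$. Then $x_{a_n}(b_m)$ does not depend on $n$. If this happens for infinitely many $m$, the iterated limits agree.

Otherwise we may assume that it never happens. Considering $\pi_{1m}$, we see that each $w_m$ is either $v_1$ or the head of an edge of $R_1$. So we may assume that $w_m=w$ is constant. Then $x_{a_n}(b_m)$ is the sign of the edge of $R_n$ with head $w$, or $0$ if there is no such edge. This does not depend on $m$, and again the limits agree. By Theorem 1.3, $W$ is relatively weakly compact.

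*Step 4: the space.* The closed absolutely convex hull $K$ of $W$ is invariant, and it is weakly compact by Krein's theorem. Apply Theorem 1.4 to $K\subset\ell_\infty(D)$. All the norms $\|\cdot\|_n$ are invariant, so the resulting reflexive space is a $G$-space. Let $E$ be the closed span of $W$ in it, and put
$$X:=E\oplus_2E^*.$$
This is a reflexive $G$-space of density at most $\aleph_1$, and $X^*$ is isometric to $X$ as a $G$-space.

We have $W\subset B_E$, and the weakly compact set $B_E$ maps continuously and injectively into $\mathbb R^D$. So a pointwise convergent sequence in $B_E$ converges weakly in $E$ to a point of $B_E$.

*Step 5: weak limits of orbits.* Write $x_v:=x_{(0,v)}$, and let $\delta_w$ be the indicator of the point $(0,w)\in D$. Fix $v<w$ and set
$$e_n:=(v,w,n),\qquad z_n:=x_{(-t_{e_n},v)}\in Gx_v.$$
We claim that
$$z_{2n}\to x_w+\delta_w\quad\text{and}\quad z_{2n+1}\to x_w-\delta_w\qquad\text{weakly in }E.\tag{2.6}$$
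It suffices to check convergence at each point $b=(h,p)$ of $D$.

Suppose $(0,w)\preceq b$. The path from $(-t_{e_n},v)$ to $b$ is $e_n$ followed by $\pi((0,w),b)$. So $z_n(b)=x_w(b)+(-1)^n\delta_w(b)$ for all $n$.

Suppose $(0,w)\not\preceq b$, so that $x_w(b)=\delta_w(b)=0$. If $z_n(b)\ne0$, then $h+t_{e_n}=t(1_\pi)$ for a path $\pi$ from $v$ to $p$. In particular $h\in H$. If $e_n$ were outside the support of $h$, it would belong to $\pi$ and be its first edge. Deleting it would give $(0,w)\preceq b$. Hence $e_n$ lies in the support of $h$, which is possible for only finitely many $n$. This proves (2.6).

The convergence is not in norm. Indeed, at the point $(t_{e_{n+1}}-t_{e_n},w)$ the function $z_n$ has absolute value $1$, while $x_w$ and $\delta_w$ vanish.

*Step 6: conclusion.* For (a), we may scale so that $r=1$. Put $\rho(v):=f(x_v)$. For $v<w$, weak lower semicontinuity, invariance and (2.6) give $f(x_w\pm\delta_w)\le\rho(v)$. Therefore
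$$\rho(w)\le\tfrac12f(x_w+\delta_w)+\tfrac12f(x_w-\delta_w)\le\rho(v).$$
By $(*)$ there are $v<w$ with $\rho(v)=\rho(w)$. For this pair $f(x_w\pm\delta_w)=f(x_w)=f(x_v)$, so $f$ is constant on $[x_w-\delta_w,x_w+\delta_w]$. The second assertion holds with $y_n:=z_{2n}$ and $y:=x_w+\delta_w$.

For (b), suppose that $f$ is invariant and essentially strictly convex, with $\operatorname{int}\operatorname{dom}f\ne\emptyset$. Let $x_0$ be a fixed point given by Lemma 1.6(a). On a small ball, $f(x_0+\cdot)$ is finite, invariant and strictly convex, contrary to (a). By Theorem 1.2(a), this excludes invariant Legendre functions. If $f$ is invariant, essentially smooth and coercive, then $f^*$ is essentially strictly convex and is finite near $0$. As $X^*$ is isometric to $X$ as a $G$-space, this is excluded too.

Part (c) follows by applying (a) and (b) to the square of the norm. Finally, $X$ is not separable by Theorem 2.2, so its density is $\aleph_1$. $\square$

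**Remark 2.** The ordered set $P$ appears in the work of Leiderman and Sokolov on Eberlein compacta [16]. Obstructing a renorming through monotone real functions on an ordered set is familiar from Haydon's work on trees [13]. The use of Theorem 1.4 to produce reflexive representations follows Megrelishvili [17].

Here the obstruction cannot lie in the space alone, which has a locally uniformly convex norm by [20]. The group is what forces the same value on all the translates of $x_v$ used to reach the different $w>v$. $\square$

Combining the last two theorems gives an exact answer for several classes of groups.

**Theorem 2.4** (Groups that preserve Legendre functions). *Consider the following properties of a group $G$:*

(i) *every reflexive $G$-space has an invariant Fréchet-Legendre function;*

(ii) *every reflexive $G$-space has an invariant Legendre function.*

*Then the following hold.*

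(a) *Both properties hold if $G$ is countable. Both fail if some subgroup of $G$ has an uncountable abelian quotient.*

(b) *If $G$ is solvable or free, each property is equivalent to the countability of $G$.*

(c) *If $G$ is locally compact and abelian, and only strongly continuous actions are allowed, each property is equivalent to the $\sigma$-compactness of $G$.*

*Proof.* Property (i) implies (ii) by Theorem 1.2(a).

(a) The first assertion follows from Theorem 2.2(c). For the second, let the subgroup $G_0$ act, through its abelian quotient, on the space $X$ of Theorem 2.3. Let $Z$ consist of the functions $\zeta:G\to X$ such that
$$\zeta(gh)=h^{-1}\zeta(g)\quad(g\in G,\ h\in G_0),\qquad\|\zeta\|^2:=\sum_{gG_0\in G/G_0}\|\zeta(g)\|^2<\infty.$$
This is an $\ell_2$-sum of copies of $X$, so it is reflexive, and $G$ acts on it by left translation. The functions supported on $G_0$ form a copy of the $G_0$-space $X$.

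Suppose that $f$ is an invariant Legendre function on $Z$, and take a fixed point $\zeta_0\in\operatorname{int}\operatorname{dom}f$. Then $f(\zeta_0+\cdot)$ is finite, $G_0$-invariant and strictly convex on a small ball of $X$. This contradicts Theorem 2.3(a).

(b) An uncountable solvable group has an uncountable factor in its derived series. An uncountable free group has uncountable abelianization. Now apply (a).

(c) If $G$ is $\sigma$-compact, its orbits are separable and Theorem 2.2(c) applies. Otherwise, a compact neighbourhood of the identity generates an open $\sigma$-compact subgroup of uncountable index. Apply Theorem 2.3 to the discrete quotient. The resulting action of $G$ is strongly continuous because its kernel is open. $\square$

## 3 Concluding comments

Reflexivity guarantees that Fréchet-Legendre functions exist, but it does not supply a canonical one. Any rule that assigns a convex function to each reflexive space, and commutes with surjective linear isometries, produces invariant functions. By Theorem 2.3, no such rule can always yield a Legendre function. The same is true of strictly convex, Gâteaux differentiable and Kadec-Klee norms. In this sense the arbitrary choices in the theorems of Amir, Lindenstrauss and Troyanski cannot be removed. The example uses no set-theoretic hypothesis beyond ZFC.

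When an invariant Fréchet differentiable norm is available on either side, Theorem 2.1 gives an invariant function to which all the duality results of [6] apply. By Theorem 2.2(c), such a function exists for every strongly continuous isometric action of a separable or $\sigma$-compact group, whatever the density of the reflexive space.

We leave two questions open. The first is whether the properties in Theorem 2.4 fail for every uncountable discrete group; our proof of weak compactness uses commutativity. The second is whether a reflexive $G$-space can have an invariant Legendre function but no invariant Fréchet-Legendre function. The proof of Theorem 2.1 needs the norm convergence in (2.3), which Gâteaux differentiability does not provide.
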